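\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Vs}{\mathcal{V}_{\rm sys}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\em Step #1:}\ }
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\di}{diag}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

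\title{The size of KYP-type inequalities for passive descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state-space system is passive exactly when its Kalman--Yakubovich--Popov (KYP) inequality is solvable. For descriptor systems the inequality must first be restricted to a subspace that depends on the system. We ask whether additional unknowns and constraints can replace this restriction. We consider linear matrix inequalities (LMIs) of KYP type, whose terms have the form $F_1^HXF_2$ with products $F_1,F_2$ of system matrices, and prove that no fixed LMI of this type characterizes passivity for all regular descriptor systems. With $r$ unknown matrices, $b$ blocks in the inequalities and products of length at most $d$, it cannot be exact beyond index $30d(2r+3)5^b$. A construction shows that both the linear growth in $r$ and the exponential growth in $b$ occur. For $d=1$, the least size $r+b$ that is exact up to index $\nu$ is therefore $\Theta(\log\nu)$. The restriction on the form of the terms is necessary: we give one fixed LMI, containing commutator equations, that characterizes passivity for all regular descriptor systems.
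\end{abstract}

\noindent\textit{Keywords:} descriptor systems, passive systems, positive real systems, port-Hamiltonian systems, Kalman--Yakubovich--Popov inequality, lower bounds

\medskip
\noindent\textit{MSC 2020:} 34A09, 93C05 (primary), 15A39, 90C22 (secondary)

\section{Introduction}

Energy based models of circuits and of constrained mechanical systems consist of differential and algebraic equations, see e.g.\ \cite{BMXZ}. In the linear time-invariant case they are \emph{descriptor systems}
\begin{equation}\label{DAE}
\tfrac{d}{dt}Ex=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $E,A\in\K^{n\times n}$, $B\in\K^{n\times m}$, $C\in\K^{m\times n}$, $D\in\K^{m\times m}$ and $\K\in\{\dR,\dC\}$. We write $\Sigma=(E,A,B,C,D)$. All systems in this paper are \emph{regular}, i.e.\ $\det(sE-A)$ is not the zero polynomial, so that the transfer function $\cT(s)=C(sE-A)^{-1}B+D$ exists.

The conjugate transpose and the pseudo-inverse of a matrix $X$ are $X^H$ and $X^\dagger$, and $e_j$ is the $j$th unit vector. The relations $X\geq0$ and $X>0$ always include $X=X^H$. Following Cherifi, Gernandt and Hinsen \cite{CGH}, we distinguish four properties of $\Sigma$.
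\begin{itemize}
\item[(pH)] $\Sigma$ is \emph{port-Hamiltonian} if $A=(J-R)Q$, $B=G-P$ and $C=(G+P)^HQ$ for matrices with
\[
J=-J^H,\qquad E^HQ\geq0,\qquad
\begin{bmatrix}Q^HRQ&Q^HP\\P^HQ&\frac12(D+D^H)\end{bmatrix}\geq0 .
\]
\item[(Pa)] $\Sigma$ is \emph{passive} if there is a storage function $\mathcal S(x)=\frac12x^HE^HQx$, with $E^HQ$ Hermitian, such that all smooth solutions of \eqref{DAE} and all $t_1\geq0$ satisfy
\[
\mathcal S(x(t_1))-\mathcal S(x(0))\leq\int_0^{t_1}\re y(t)^Hu(t)\,dt,\qquad \mathcal S(x(t_1))\geq0 .
\]
\item[(KYP)] There is $Q\in\K^{n\times n}$ with
\begin{equation}\label{kyp}
\begin{bmatrix}-A^HQ-Q^HA&C^H-Q^HB\\C-B^HQ&D+D^H\end{bmatrix}\geq0,\qquad E^HQ\geq0 .
\end{equation}
\item[(PR)] $\Sigma$ is \emph{positive real} if, on the half-plane $\re s>0$, the function $\cT$ is analytic and $\cT(s)+\cT(s)^H\geq0$.
\end{itemize}
It is shown in \cite{CGH} that
\[
\text{(pH)}\ \Longrightarrow\ \text{(KYP)}\ \Longrightarrow\ \text{(Pa)}\ \Longrightarrow\ \text{(PR)},
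\]
and that none of these implications can be reversed. Passivity becomes equivalent to \eqref{kyp} after a restriction to the \emph{system space} $\Vs$, in which the pairs $(x(t),u(t))$ evolve. Section~4 of \cite{CGH} derives unrestricted inequalities from this, but their coefficients contain a basis of $\Vs$ or a decoupling transformation.

One would prefer a linear matrix inequality (LMI) in the given matrices. The usual way to strengthen an LMI test is to add slack variables, equations and further inequalities. The following definition allows any number of these and only keeps the form of the terms in \eqref{kyp}. The dimensions $n$ and $m$ are treated in it as two different symbols, so that one condition applies to systems of all sizes.

\begin{definition}\label{def:type}
Fix $r$ unknown matrices, each with $n$ or $m$ rows and $n$ or $m$ columns. A \emph{word} is a product of factors from $E,A,B,C,D$ with matching dimensions. The empty product is $I_n$ or $I_m$. A \emph{term} is an expression
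\[
c\,F_1^HXF_2,
\]
where $c\in\K$ is a constant, $F_1,F_2$ are words, and $X$ is an unknown, the conjugate transpose of an unknown, $I_n$ or $I_m$.

A \emph{KYP-type condition} is a finite list of constraints $\Phi_i\geq0$, $\Phi_i>0$ or $\Phi_i=0$, where $\Phi_i$ is a block matrix whose blocks are finite sums of terms. In an inequality, rows and columns are partitioned in the same way. We denote by $b$ the total number of blocks in the inequalities. Equations are not counted. The \emph{degree} is the least $d\geq1$ such that all words have at most $d$ factors.
\end{definition}

For instance, \eqref{kyp} has $r=1$, $b=5$ and $d=1$. In operator theory, expressions with all adjoints on the left are called hereditary \cite{Agl}. We say that a condition is \emph{exact up to index $\nu$} if its solvability is equivalent to (Pa) for all systems of index at most $\nu$. We answer the following questions.
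\begin{itemize}
\item[(Q1)] Can a KYP-type condition be equivalent to (Pa)?
\item[(Q2)] How large must it be in order to be exact up to a given index?
\item[(Q3)] What changes if (Pa) is replaced by (pH) or (PR)?
\item[(Q4)] Is (Pa) equivalent to a fixed LMI of another form?
\end{itemize}

The answer to (Q1) is no, and this is the main result. A KYP-type condition that is exact up to index $\nu$ satisfies
\begin{equation}\label{bound}
\nu\leq30\,d\,(2r+3)\,5^{b}.
\end{equation}
The proof uses only one passive system of index $\nu$ and a family of non-passive systems with one state. All of them are completely observable, have one input, and can be chosen with $D=1$.

Concerning (Q2), we construct for $r\geq b\geq41$ a condition of degree one that is exact up to an index of at least $r\,2^{b/36}/40$. For degree one, the number of unknowns thus has to grow linearly with the index if $b$ is fixed, whereas the optimal total size $r+b$ grows logarithmically.

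For (Q3), the two neighbors of (Pa) behave in opposite ways. A fixed KYP-type condition characterizes (PR), while none characterizes (pH), even for index one.

The answer to (Q4) is yes. If terms such as $AX$ are admitted in addition to $XA$ and $A^HX$, then one fixed LMI is equivalent to (Pa), with no assumption on controllability, observability or the index. Hence \eqref{bound} does not extend to all LMIs. Table~\ref{tab} collects these results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Property&Form of the LMI&Least size for index $\leq\nu$&Reference\\
\hline
(pH)&KYP type&does not exist&Example~\ref{ex:pH}\\
(Pa)&KYP type, $d=1$, fixed $b\geq41$&$\Theta(\nu)$&Corollary~\ref{cor:sharp}\\
(Pa)&KYP type, $d=1$&$\Theta(\log\nu)$&Corollary~\ref{cor:sharp}\\
(Pa)&with commutator equations&constant&Proposition~\ref{prop:comm}\\
(PR)&KYP type, $d=1$&constant&Proposition~\ref{prop:PR}\\
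\hline
\end{tabular}
\caption{Exact LMI tests for regular descriptor systems. The size is $r+b$.}
\label{tab}
\end{table}

Section~\ref{sec:known} reviews earlier work and prepares two descriptions of passivity. The questions (Q1)--(Q4) are treated in Sections~\ref{sec:lower}--\ref{sec:comm}, in this order. An estimate for real polynomials is proved in Appendix~\ref{app}.

\section{Literature review and auxiliary results}\label{sec:known}

The closest earlier results are the following.
\begin{itemize}
\item[(i)] Zhang, Lam and Xu \cite{ZLX} use a strict version of \eqref{kyp} for asymptotically stable systems of index at most one. Freund and Jarre \cite{FJ} show that \eqref{kyp} is sufficient for (PR), and necessary for suitable minimal realizations. Masubuchi \cite{Mas} adds an unknown $X$ with $E^HX=0$ to remove a restriction on $D$. All these LMIs are of KYP type.
\item[(ii)] Camlibel and Frasca \cite{CF}, Reis and Stykel \cite{RS}, and Reis, Rendel and Voigt \cite{RRV,RV} treat higher index by means of subspaces or spectral projectors that are computed from the system. Based on \cite{RRV,RV}, it is shown in \cite[Corollary~2.7]{CGH} that (Pa) implies (PR). The converse is shown there for \emph{behaviorally controllable} systems, i.e.\ if $\rk[\lambda E-A,B]=n$ for all $\lambda\in\dC$.
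\item[(iii)] For $E=I_n$, Hughes \cite{Hug} characterizes passivity without minimality. Chu and Mehrmann \cite{CM} prove that a completely controllable and completely observable positive real descriptor system is port-Hamiltonian if and only if $D+D^H\geq0$.
\item[(iv)] Matrix inequalities that are independent of the dimension are surveyed in \cite{HKM}. Lee \cite{Lee} gives obstructions to LMI reformulations of design problems. These works mainly concern the description of a set of solutions, whereas we only ask that solvability decides a property of the coefficients.
\end{itemize}
Example~2.3 of \cite{CGH} shows that the particular inequality \eqref{kyp} is not equivalent to (Pa). We know of no earlier result that excludes a whole class of modifications, or that bounds their size in terms of the index.

We use the Weierstra\ss\ form \cite[Chapter~XII]{Gan}. There are invertible $T_l,T_r\in\K^{n\times n}$ with
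\begin{equation}\label{wcf}
T_lET_r=\begin{bmatrix}I&0\\0&N\end{bmatrix},\quad
T_lAT_r=\begin{bmatrix}A_f&0\\0&I\end{bmatrix},\quad
T_lB=\begin{bmatrix}B_f\\B_\infty\end{bmatrix},\quad
CT_r=[C_f,C_\infty],
\end{equation}
where $N$ is nilpotent and in upper Jordan form. The \emph{index} is at most $\nu$ if $N^\nu=0$. In these coordinates the smooth solutions are given by
\begin{equation}\label{sol}
\dot x_f=A_fx_f+B_fu,\qquad x_\infty=-\sum_{j\geq0}N^jB_\infty u^{(j)} .
\end{equation}
Moreover, $\cT(s)=C_f(sI-A_f)^{-1}B_f+\sum_{j\geq0}M_js^j$ with $M_0=D-C_\infty B_\infty$ and $M_j=-C_\infty N^jB_\infty$ for $j\geq1$.

Put $q=n+m$, $\cE=[E,0]$ and $\cA=[A,B]$. The system space $\Vs\subseteq\K^q$ is the set of values $(x(0),u(0))$ of smooth solutions. For $k\geq1$, let $\cR^k\subseteq\K^{2q}$ consist of the pairs $(\xi_0,\xi_k)$ for which there are $\xi_1,\dots,\xi_{k-1}$ with
\[
\cA\xi_{j-1}=\cE\xi_j,\qquad j=1,\dots,k .
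\]
Finally, we consider for $Y\in\K^{n\times n}$ and $L\in\K^{q\times q}$ the inequalities
\begin{equation}\label{K}
Y\geq0,\qquad W(Y)+L+L^H\geq0,
\end{equation}
where
\[
W(Y):=\begin{bmatrix}0&C^H\\C&D+D^H\end{bmatrix}-\cA^HY\cE-\cE^HY\cA .
\]
If $W(Y)$ is nonnegative on a subspace $\mathcal V$ with orthogonal projector $\Pi$, then
\begin{equation}\label{L}
L:=-\tfrac12(I+\Pi)W(Y)(I-\Pi)
\end{equation}
vanishes on $\mathcal V$ and gives $W(Y)+L+L^H=\Pi W(Y)\Pi\geq0$.

The first lemma restates the Wong sequence description of $\Vs$ from \cite{RRV} and the restricted inequality from \cite{CGH}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[\rm(a)] For $\xi\in\Vs$ and $k\geq1$ there is $\eta$ with $(\xi,\eta)\in\cR^k$. If the index is at most $k$, then $(\xi,\eta)\in\cR^k$ implies $\xi\in\Vs$.
\item[\rm(b)] $\Sigma$ is passive if and only if \eqref{K} has a solution with $L\Vs=\{0\}$.
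\end{itemize}
\end{lemma}
\begin{proof}
(a) For the first claim, let $\xi_j$ be the $j$th derivative of a solution at $0$. Conversely, in the coordinates \eqref{wcf} a chain $\xi_j=(x_j,u_j)$ satisfies $x_{0,\infty}=N^kx_{k,\infty}-\sum_{j<k}N^jB_\infty u_j$. If $N^k=0$, then by \eqref{sol} the vector $\xi_0$ is the initial value of a solution with $u^{(j)}(0)=u_j$.

(b) Along every solution $\xi=(x,u)$ we have
\[
\xi^HW(Y)\xi=2\re y^Hu-\tfrac{d}{dt}\,x^HE^HYEx .
\]
Hence a solution of \eqref{K} with $L\Vs=\{0\}$ yields (Pa) with $Q=YE$. Conversely, let (Pa) hold. The Hermitian matrix $E^HQ=Q^HE$ vanishes on $\ker E$, so it equals $E^HY_0E$ for some Hermitian $Y_0$. Let $\Pi_0$ be the orthogonal projector onto $\cE\Vs$ and $Y=\Pi_0Y_0\Pi_0$. Then $Y\geq0$, and $Y$ defines the same storage function along solutions. Differentiating the dissipation inequality at $t_1=0$ shows that $W(Y)$ is nonnegative on $\Vs$. Now use \eqref{L}.
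\end{proof}

The second lemma is the usual separation of the polynomial part, without a minimality assumption.

\begin{lemma}\label{lem:split}
$\Sigma$ is passive if and only if $M_1\geq0$, $M_j=0$ for $j\geq2$, and $\Sigma_f=(I,A_f,B_f,C_f,M_0)$ fulfills \emph{(KYP)}.
\end{lemma}
\begin{proof}
We use the coordinates \eqref{wcf}. A passive system is positive real, which gives the conditions on the $M_j$ by \cite[Lemma~5.1]{CGH}. Thus $y=C_fx_f+M_0u+M_1\dot u$. Let $Y_f\geq0$ be the upper left block of the matrix $Y$ from Lemma~\ref{lem:basic}(b). If $u$ has compact support in $(0,t_1)$, then $x_\infty(0)=x_\infty(t_1)=0$ and $\int_0^{t_1}\re u^HM_1\dot u\,dt=0$. Hence $\frac12x_f^HY_fx_f$ satisfies the dissipation inequality of $\Sigma_f$ for these inputs and all $x_f(0)$. By density it does so for all inputs in $L^2$, and differentiation gives (KYP).

Conversely, let $Y_f$ solve \eqref{kyp} for $\Sigma_f$. By \eqref{sol} we have $C_\infty Nx_\infty=M_1u$. The nonnegative quadratic form
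\[
\tfrac12x_f^HY_fx_f+\tfrac12(C_\infty Nx_\infty)^HM_1^\dagger(C_\infty Nx_\infty)
\]
depends only on $Ex$ and equals $\frac12x_f^HY_fx_f+\frac12u^HM_1u$ along solutions. It is therefore a storage function.
\end{proof}

\section{Can a KYP-type condition be equivalent to (Pa)?}\label{sec:lower}

We show that a small KYP-type condition cannot separate the following systems.

\begin{example}\label{ex:hard}
Fix $\delta\geq0$. Let $N_\nu$ be the nilpotent Jordan block of order $\nu$, with $N_\nu e_1=0$ and $N_\nu e_{j+1}=e_j$, and put
\[
\Sigma_\nu=(N_\nu,I_\nu,0,e_1^\top,\delta),\qquad \sigma(z,c)=(z,1,0,c,\delta),\quad z,c>0 .
\]
All these systems are completely observable. The system $\Sigma_\nu$ has index $\nu$. Its solutions satisfy $x=0$ and $y=\delta u$, so it is passive with $Q=0$. For $\sigma(z,c)$ we have $\Vs=\K^2$ and
\[
W(Y)=\begin{bmatrix}-2zY&c\\c&2\delta\end{bmatrix}.
\]
This matrix is not nonnegative for any $Y\geq0$, so $\sigma(z,c)$ is not passive.
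\end{example}

\begin{remark}
For $\nu\geq2$, the system $\Sigma_\nu$ does not fulfill (KYP). Indeed, $e_1^\top Qe_1=e_2^\top E^HQe_1=e_2^\top Q^HEe_1=0$, so the first row of the block matrix in \eqref{kyp} begins with $0$ and ends with $1$. Thus \cite[Example~2.3]{CGH} has a counterpart with $D>0$, which was left open there.
\end{remark}

The property of KYP-type conditions that we exploit is that solutions can be passed to subsystems. Let $\Sigma$ and $\tilde\Sigma$ have the same $D$, and let $V\in\K^{n\times\tilde n}$ satisfy
\begin{equation}\label{inter}
EV=V\tilde E,\qquad AV=V\tilde A,\qquad B=V\tilde B,\qquad CV=\tilde C .
\end{equation}
Put $V_n=V$ and $V_m=I_m$. For a matrix $X$ of size $\alpha\times\beta$ with $\alpha,\beta\in\{n,m\}$, let $X[V]=V_\alpha^HXV_\beta$. For a block matrix we do this in each block. A word $F$ of size $\alpha\times\beta$ satisfies $FV_\beta=V_\alpha\tilde F$ by induction on its length. Therefore
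\begin{equation}\label{compress}
(F_1^HXF_2)[V]=\tilde F_1^H\,X[V]\,\tilde F_2 .
\end{equation}
The systems in Example~\ref{ex:hard} do not satisfy \eqref{inter} exactly, but they do so up to an error of order $z^\nu$. The next lemma, proved in Appendix~\ref{app}, limits how well an unsolvable problem can be solved approximately.

\begin{lemma}\label{lem:order}
Let $f$ be a real polynomial in $z\in\dR$ and $w\in\dR^\ell$, of degree at most $\kappa\geq1$ in $z$ and of total degree at most four in $w$. Let $\gamma,\mu>0$. Suppose that for all sufficiently small $z>0$
\begin{itemize}
\item[\rm(i)] $f(z,w)>0$ for all $w\in\dR^\ell$,
\item[\rm(ii)] there is $w(z)$ with $\|w(z)\|\leq\gamma$ and $f(z,w(z))\leq\gamma z^\mu$.
\end{itemize}
Then $\mu\leq3\kappa\,5^\ell$.
\end{lemma}

\begin{proposition}\label{prop:lower}
Consider a KYP-type condition of degree $d$ with $r$ unknowns and $b$ blocks, and fix $\delta\geq0$. If the condition is solvable for $\Sigma_\nu$, but for none of the systems $\sigma(z,c)$ with $z,c>0$, then
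\[
\nu\leq30\,d\,(2r+3)\,5^b .
\]
\end{proposition}
\begin{proof}
\step{1} We remove the constant $I_n$. Wherever $I_n$ is the middle factor of a term, replace it by a new unknown $X_0$, and add the constraint $X_0>0$. The new condition has $r+1$ unknowns and $b+1$ blocks, and it is solvable for $\Sigma_\nu$.

It is not solvable for $\sigma(z,1)$ with $z>0$. Indeed, suppose that there is a solution with $X_0=g>0$. The scalar $V=g^{-1/2}$ satisfies \eqref{inter} for $\Sigma=\sigma(z,1)$ and $\tilde\Sigma=\sigma(z,g^{-1/2})$, and $X_0[V]=1$. By \eqref{compress}, the original condition would be solvable for $\sigma(z,g^{-1/2})$. From now on we work with the new condition.

\step{2} We construct approximate solutions for $\sigma(z,1)$. Fix a solution for $\Sigma_\nu$ and let $\Phi_i$ be the resulting constraint matrices. For each inequality choose $\varepsilon_i\geq0$ with $\Phi_i\geq\varepsilon_iI$, taking $\varepsilon_i>0$ if the inequality is strict. For $0<z<1$ put $v=(1,z,\dots,z^{\nu-1})^\top$. Then
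\[
N_\nu v=zv-z^\nu e_\nu,\qquad e_1^\top v=1 .
\]
Hence \eqref{inter} and \eqref{compress} hold for $\Sigma=\Sigma_\nu$, $\tilde\Sigma=\sigma(z,1)$ and $V=v$, up to errors $O(z^\nu)$ as $z\to0$.

Let $\phi_i(z,\theta)$ be the $i$th constraint matrix of $\sigma(z,1)$, where $\theta\in\K^{r+1}$ lists the unknowns, which are now scalars. Let $\theta(z)$ list the numbers $X[v]$, where $X$ runs through the fixed solution. Then
\begin{equation}\label{approx}
\phi_i(z,\theta(z))=\Phi_i[v]+O(z^\nu).
\end{equation}
For an equation we have $\Phi_i[v]=0$. For an inequality, $\|v\|\geq1$ gives $\Phi_i[v]\geq\varepsilon_iI$. Thus $\Phi_i[v]=\varepsilon_iI+R_i(z)^2$ with a Hermitian matrix $R_i(z)$ that is bounded for $0<z<1$.

\step{3} We eliminate $\theta$. By Step~1, for $z>0$ there are no $\theta$ and no Hermitian $R_i$ with
\[
\phi_i(z,\theta)=\varepsilon_iI+R_i^2\ \text{ for all inequalities},\qquad \phi_i(z,\theta)=0\ \text{ for all equations}.
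\]
In real coordinates this system has the form $\Gamma(z)\theta=a(z,w)$. Here $\Gamma$ has at most $2r+2$ columns, and $w\in\dR^\ell$ lists the real parameters of the $R_i$. A Hermitian matrix of order $t$ has at most $t^2$ real parameters, so $\ell\leq b+1$. The entries of $\Gamma$ and $a$ are polynomials of degree at most $2d$ in $z$, and $a$ has degree at most two in $w$.

Let $\rho\leq2r+2$ be the maximal rank of $\Gamma(z)$. Let $f(z,w)$ be the sum of the squares of all minors of order $\rho+1$ of $[\Gamma(z),a(z,w)]$. Its degree is at most $\kappa=4d(2r+3)$ in $z$ and at most four in $w$. For small $z>0$ we have $\rk\Gamma(z)=\rho$ and $a(z,w)\notin\ran\Gamma(z)$ for all $w$. Hence $f(z,w)>0$.

Let $w(z)$ correspond to the matrices $R_i(z)$. By \eqref{approx},
\[
a(z,w(z))=\Gamma(z)\theta(z)+O(z^\nu).
\]
Each minor is linear in the column $a$, with bounded coefficients, and vanishes if this column lies in $\ran\Gamma(z)$. Therefore $f(z,w(z))=O(z^{2\nu})$. Lemma~\ref{lem:order} yields $2\nu\leq12d(2r+3)5^{b+1}$, which is the claim.
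\end{proof}

\begin{corollary}\label{cor:no}
Every KYP-type condition that is exact up to index $\nu$ satisfies \eqref{bound}. In particular, no KYP-type condition is equivalent to \emph{(Pa)} for all regular systems. This remains true within the class of completely observable systems with $m=1$ and $D=1$.
\end{corollary}

\begin{remark}
Assuming asymptotic stability alone does not help either. The system $\Sigma_\nu$ has no finite eigenvalues. For $\delta=0$ and $z<0$, the system $\sigma(z,c)$ is asymptotically stable and still not passive. The proof applies to these systems with $f(-z,w)$ in place of $f(z,w)$.
\end{remark}

\section{How large is a KYP-type condition for a given index?}\label{sec:upper}

By Lemma~\ref{lem:basic}, it suffices to express $L\Vs=\{0\}$ through the relations $\cR^k$. A chain of $p$ multipliers describes $\cR^p$. After that, each further inequality doubles the exponent, in the manner of Savitch's midpoint recursion \cite{Sav}. The last inequality encodes an inclusion of kernels by a semidefinite block matrix, as in Ramana's dual \cite{Ram}.

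Let $p\geq1$ and $k\geq0$. In addition to $Y$ and $L$ we use the unknowns
\[
H\in\K^{q\times q},\qquad \Lambda_1,\dots,\Lambda_p\in\K^{2q\times n},\qquad X_1,\dots,X_k\in\K^{2q\times2q},
\]
and we abbreviate $X_0=[\Lambda_1\cA,\,-\Lambda_p\cE]$. Let $S_{ij}\in\K^{2q\times3q}$ map $(\xi_1,\xi_2,\xi_3)$ to $(\xi_i,\xi_j)$. Consider the constraints
\begin{align}
\Lambda_{j+1}\cA-\Lambda_j\cE&=0,&&1\leq j<p,\label{chain}\\
S_{12}^HX_jS_{12}+S_{23}^HX_jS_{23}-S_{13}^HX_{j+1}S_{13}&\geq0,&&0\leq j<k,\label{double}\\
\begin{bmatrix}X_k&[L,0]^H\\{}[L,0]&H\end{bmatrix}&\geq0.\label{last}
\end{align}
After partitioning according to $q=n+m$, these constraints and \eqref{K} form a KYP-type condition with
\begin{equation}\label{count}
r=4p+16k+9,\qquad b=36k+41,\qquad d=1 .
\end{equation}

\begin{proposition}\label{prop:upper}
If \eqref{K} and \eqref{chain}--\eqref{last} have a common solution, then $\Sigma$ is passive. The converse holds if the index of $\Sigma$ is at most $p\,2^k$.
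\end{proposition}
\begin{proof}
\step{1} Let a solution be given. By \eqref{chain}, all $\xi_0,\dots,\xi_p\in\K^q$ satisfy
\begin{equation}\label{tele}
\sum_{j=1}^p\Lambda_j(\cA\xi_{j-1}-\cE\xi_j)=X_0\begin{bmatrix}\xi_0\\\xi_p\end{bmatrix}.
\end{equation}
Hence $X_0$ vanishes on $\cR^p$. A pair $(\xi_1,\xi_3)$ lies in $\cR^{2l}$ if and only if $(\xi_1,\xi_2)$ and $(\xi_2,\xi_3)$ lie in $\cR^l$ for some $\xi_2$. By induction, \eqref{double} therefore gives
\[
\re\zeta^HX_j\zeta\leq0\qquad\text{for all }\zeta\in\cR^{p2^j},\quad 0\leq j\leq k .
\]
Let $\xi\in\Vs$, and choose $\zeta=(\xi,\eta)\in\cR^{p2^k}$ by Lemma~\ref{lem:basic}(a). The quadratic form of the nonnegative matrix in \eqref{last} is at most zero at $(\zeta,0)$. This vector is thus in its kernel, which gives $L\xi=0$. By Lemma~\ref{lem:basic}(b), $\Sigma$ is passive.

\step{2} Let $\Sigma$ be passive with index at most $p2^k$, and take $Y,L$ from Lemma~\ref{lem:basic}(b). Let $\Pi$ be the orthogonal projector with kernel $\cR^p$. The linear map $(\xi_0,\dots,\xi_p)\mapsto\Pi(\xi_0,\xi_p)$ vanishes whenever all $\cA\xi_{j-1}-\cE\xi_j$ vanish. It can therefore be written as the left-hand side of \eqref{tele} for suitable $\Lambda_j$. Comparing coefficients gives \eqref{chain} and $X_0=\Pi$.

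Suppose that $X_j\geq0$ has kernel $\cR^{p2^j}$. Minimize the nonnegative quadratic form of $S_{12}^HX_jS_{12}+S_{23}^HX_jS_{23}$ over $\xi_2$. The minimum is attained and is a quadratic form in $(\xi_1,\xi_3)$, given by a generalized Schur complement $X_{j+1}\geq0$. Then \eqref{double} holds and $\ker X_{j+1}=\cR^{p2^{j+1}}$. Finally, $[L,0]$ vanishes on $\ker X_k$ by Lemma~\ref{lem:basic}(a). Hence \eqref{last} holds with $H=[L,0]X_k^\dagger[L,0]^H$.
\end{proof}

Together with the lower bound this answers (Q2).

\begin{corollary}\label{cor:sharp}
Consider KYP-type conditions of degree one.
\begin{itemize}
\item[\rm(a)] Let $r\geq b\geq41$. The largest index $\nu^*$ up to which a condition with at most $r$ unknowns and at most $b$ blocks can be exact satisfies
\[
\tfrac1{40}\,r\,2^{b/36}\leq\nu^*\leq63\,r\,5^b .
\]
\item[\rm(b)] Let $\nu\geq1$. The least value of $r+b$ for a condition that is exact up to index $\nu$ lies between $\log_5(\nu/90)$ and $52\lceil\log_2\nu\rceil+54$.
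\end{itemize}
\end{corollary}
\begin{proof}
(a) The upper bound follows from \eqref{bound} and $30(2r+3)\leq63r$. For the lower bound take $p=\lceil r/8\rceil$ and $k=\lfloor(b-41)/36\rfloor$. Then $4p\leq r/2+4$ and $16k+9\leq r/2-9$, so the numbers in \eqref{count} do not exceed $r$ and $b$. Moreover, $2^k\geq2^{(b-76)/36}\geq2^{b/36}/5$.

(b) By \eqref{bound} and $2r+3\leq3\cdot5^r$ we have $\nu\leq90\cdot5^{r+b}$. For the upper bound take $p=1$ and $k=\lceil\log_2\nu\rceil$ in \eqref{count}.
\end{proof}

\section{What changes for (pH) and (PR)?}\label{sec:others}

The property (pH) is not inherited by subsystems, and this excludes KYP-type conditions of any size.

\begin{example}\label{ex:pH}
The system $\Sigma=(0,-I_2,e_1,e_2^\top,0)$ is port-Hamiltonian with
\[
J=Q=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad G=e_1,\qquad R=0,\qquad P=0 .
\]
The system $\tilde\Sigma=(0,-1,1,0,0)$ is not, since \eqref{kyp} forces $Q=0$, which contradicts $(J-R)Q=-1$. The vector $V=e_1$ satisfies \eqref{inter} and $V^HV=1$. By \eqref{compress}, every KYP-type condition that is solvable for $\Sigma$ is solvable for $\tilde\Sigma$. Hence no such condition is equivalent to (pH), even for systems of index one with $n\leq2$.
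\end{example}

For (PR), the matrix $L$ in \eqref{K} only has to vanish on the columns of
\[
\Xi(s)=\begin{bmatrix}(sE-A)^{-1}B\\I_m\end{bmatrix},\qquad\text{where}\quad\cA\,\Xi(s)=s\,\cE\,\Xi(s).
\]
In contrast to $L\Vs=\{0\}$, this can be expressed with a fixed number of blocks. The next lemma is also needed in Section~\ref{sec:comm}.

\begin{lemma}\label{lem:zero}
Let $L\in\K^{l\times q}$. Then $L\,\Xi(s)$ vanishes identically if and only if there are $Z_1,Z_2\in\K^{n\times n}$ and $H\in\K^{l\times l}$ with
\begin{equation}\label{G}
G_j:=\cA^HZ_j\cA-j^2\cE^HZ_j\cE\geq0\quad(j=1,2),\qquad
\begin{bmatrix}G_1+G_2&L^H\\L&H\end{bmatrix}\geq0 .
\end{equation}
\end{lemma}
\begin{proof}
Let \eqref{G} hold. If $|s|=j$ and $sE-A$ is invertible, then $\Xi(s)^HG_j\Xi(s)=0$ and hence $G_j\Xi(s)=0$. Since $\Xi$ is rational, $G_1\Xi$ and $G_2\Xi$ vanish identically. The last inequality gives $L\Xi=0$.

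Conversely, let $L\Xi=0$. The pencil $s\cE-\cA$ has full row rank for almost all $s$. Its Kronecker form \cite[Chapter~XII]{Gan} yields invertible matrices $S,T$ over $\K$ with
\[
S(s\cE-\cA)T=\di(sE_0-A_0,\ sI-A_1,\ sE_2-I).
\]
Here $sE_0-A_0$ consists of the blocks of size $\epsilon\times(\epsilon+1)$ with $\epsilon\geq0$. The matrix $A_1$ contains the eigenvalues of modulus less than $2$, so $E_2$ has spectral radius at most $\frac12$.

For almost all $s$, the kernel of $s\cE-\cA$ is $\ran\Xi(s)$. The kernel vectors $(1,s,\dots,s^\epsilon)^\top$ of a rectangular block span $\K^{\epsilon+1}$ as $s$ varies. Thus $LT=[0,L_1,L_2]$. Let $U_1,U_2$ be the Hermitian solutions of the Stein equations
\[
4U_1-A_1^HU_1A_1=I,\qquad U_2-E_2^HU_2E_2=I .
\]
Put $Z_1=S^H\di(0,0,U_2)S$ and $Z_2=-S^H\di(0,U_1,0)S$. Then $T^HG_1T=\di(0,0,I)$ and $T^HG_2T=\di(0,I,0)$. Hence \eqref{G} holds with $H=L_1L_1^H+L_2L_2^H$.
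\end{proof}

\begin{proposition}\label{prop:PR}
A regular system is positive real if and only if \eqref{K} and \eqref{G} have a common solution. This is a KYP-type condition with $r=11$, $b=29$ and $d=1$.
\end{proposition}
\begin{proof}
A common solution satisfies $L\Xi=0$, and hence
\[
0\leq\Xi(s)^HW(Y)\Xi(s)=\cT(s)+\cT(s)^H-2(\re s)\,\Xi(s)^H\cE^HY\cE\,\Xi(s).
\]
Thus $\cT(s)+\cT(s)^H\geq0$ for all but finitely many $s$ with $\re s>0$. There is no pole in this half-plane, because near a pole $\re u^H\cT(s)u$ takes negative values for some $u\in\dC^m$.

Conversely, let $\Sigma$ be positive real. Solvability of \eqref{K} and \eqref{G} is invariant under equivalence transformations, so we use the coordinates \eqref{wcf}. Let the columns of $V$ be an orthonormal basis of the space of all $(x_f,x_\infty)$ with $x_f$ in the reachable space of $(A_f,B_f)$. Then \eqref{inter} defines a regular and behaviorally controllable system $\tilde\Sigma$ with transfer function $\cT$. It is passive by \cite[Corollary~2.7]{CGH}.

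Take $\tilde Y$ from Lemma~\ref{lem:basic}(b) for $\tilde\Sigma$ and put $Y=V\tilde YV^H$. By \eqref{compress}, $W(Y)$ is nonnegative on $\mathcal V=\di(V,I_m)\tilde{\mathcal V}_{\rm sys}$. For large real $s$, the functions $e^{st}\tilde\Xi(s)u$ are solutions of $\tilde\Sigma$, so $\ran\Xi(s)\subseteq\mathcal V$. The matrix $L$ from \eqref{L} therefore satisfies \eqref{K} and $L\Xi=0$, and Lemma~\ref{lem:zero} applies.
\end{proof}

\section{Is (Pa) equivalent to a fixed LMI of another form?}\label{sec:comm}

If the spectral projector for the infinite eigenvalues were known, it could be used to remove $x_\infty$ from the output. We replace it by an unknown $P$ that is subject only to linear equations. These equations do not determine $P$, but they force its finite part to be nilpotent, and this suffices. The argument is Jacobson's lemma \cite{Jac}: a commutator $UA-AU$ that commutes with $A$ is nilpotent.

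\begin{proposition}\label{prop:comm}
A regular system $\Sigma$ is passive if and only if there are
\[
P,\hat P,U,\hat U,Q,Z_1,Z_2\in\K^{n\times n},\quad K\in\K^{m\times n},\quad \hat D,M\in\K^{m\times m},\quad H\in\K^{2m\times2m}
\]
such that
\begin{itemize}
\item[\rm(a)] $\hat PE=EP$, \ $\hat PA=AP$, \ $\hat UE=EU$ \ and \ $\hat UA-AU=EP$,
\item[\rm(b)] $M\geq0$, and $Q$ solves \eqref{kyp} for $\hat\Sigma=(E,A,B,C-CP,\hat D)$,
\item[\rm(c)] \eqref{G} holds for $L=\begin{bmatrix}CP-KA&D-\hat D-KB\\KE&-M\end{bmatrix}$.
\end{itemize}
All these constraints are jointly affine in the unknowns.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:zero}, suitable $Z_1,Z_2,H$ exist in (c) if and only if
\begin{equation}\label{tf}
KE(sE-A)^{-1}B=M,\qquad \cT(s)=\hat\cT(s)+sM,
\end{equation}
where $\hat\cT$ is the transfer function of $\hat\Sigma$. We may use the coordinates \eqref{wcf}. Indeed, it suffices to replace $P$, $\hat P$, $Q$, $K$ by $T_r^{-1}PT_r$, $T_l\hat PT_l^{-1}$, $T_l^{-H}QT_r$, $KT_l^{-1}$, and to transform $U,\hat U$ like $P,\hat P$.

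\step{1} Let $\Sigma$ be passive. By Lemma~\ref{lem:split}, there is a solution $Y_f$ of \eqref{kyp} for $\Sigma_f$. The matrix $\Delta=\di(1,2,3,\dots)$ of the size of $N$ satisfies $N\Delta-\Delta N=N$. Hence (a) holds for
\[
P=\hat P=\di(0,I),\qquad U=\di(0,\Delta N),\qquad \hat U=\di(0,N\Delta).
\]
Since $C-CP=[C_f,0]$, condition (b) holds for $Q=\di(Y_f,0)$, $\hat D=M_0$ and $M=M_1$. Since $M_j=0$ for $j\geq2$, the identities \eqref{tf} hold for $K=[0,C_\infty]$.

\step{2} Conversely, let (a)--(c) hold, and partition the unknowns as in \eqref{wcf}. The first two equations in (a) give
\[
P_{11}A_f=A_fP_{11},\qquad P_{12}=A_fP_{12}N,\qquad P_{21}=NP_{21}A_f .
\]
As $N$ is nilpotent, $P_{12}=0$ and $P_{21}=0$. The last two equations in (a) give $P_{11}=U_{11}A_f-A_fU_{11}$. For all $j\geq1$ it follows that
\[
\tr P_{11}^j=\tr\big(P_{11}^{j-1}U_{11}A_f-A_fP_{11}^{j-1}U_{11}\big)=0 .
\]
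Hence $P_{11}$ is nilpotent. In particular, $\Psi=(I-P_{11})^{-1}$ exists and commutes with $A_f$.

\step{3} The system $\hat\Sigma$ is passive by (b), and its finite part has the output matrix $\hat C_f=C_f(I-P_{11})$. Apply Lemma~\ref{lem:split} to $\hat\Sigma$, and compare the polynomial and the strictly proper parts in \eqref{tf}. This gives $M_1\geq0$, $M_j=0$ for $j\geq2$, and
\begin{equation}\label{markov}
C_fP_{11}A_f^jB_f=0\qquad\text{for all }j\geq0 .
\end{equation}
It also gives a solution $Y\geq0$ of \eqref{kyp} for $\hat\Sigma_f=(I,A_f,B_f,\hat C_f,M_0)$. By Lemma~\ref{lem:split}, it remains to solve \eqref{kyp} for $\Sigma_f$.

\step{4} Let $\cN$ be the unobservable subspace of $(A_f,\hat C_f)$. Define $Y_0\geq0$ by
\[
x^HY_0x=\min_{\hat x\in x+\cN}\hat x^HY\hat x .
\]
Then $Y_0\cN=\{0\}$, and a minimizer $\hat x$ satisfies $Y_0x=Y\hat x\perp\cN$. Moreover, $A_f\cN\subseteq\cN$ and $\hat C_f\cN=\{0\}$. For $\hat\Sigma_f$, the quadratic form in \eqref{kyp} with $Q=Y_0$ at $(x,u)$ therefore equals the one with $Q=Y$ at $(\hat x,u)$. Hence
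\begin{equation}\label{short}
\re u^H(\hat C_fx+M_0u)\geq\re x^HY_0(A_fx+B_fu)\qquad\text{for all }x,u .
\end{equation}
By \eqref{markov} we have $\hat C_fA_f^j(\Psi-I)B_f=C_fP_{11}A_f^jB_f=0$ for all $j$. Thus $\ran(\Psi-I)B_f\subseteq\cN$, and so $Y_0B_f=Y_0\Psi B_f$. Replacing $x$ by $\Psi x$ in \eqref{short} yields
\[
\re u^H(C_fx+M_0u)\geq\re x^H\Psi^HY_0\Psi(A_fx+B_fu)\qquad\text{for all }x,u .
\]
This shows that $\Psi^HY_0\Psi$ solves \eqref{kyp} for $\Sigma_f$.
\end{proof}

\begin{remark}
The only terms in Proposition~\ref{prop:comm} that are not allowed by Definition~\ref{def:type} are $EP$, $AP$, $EU$, $AU$, $CP$ and $(CP)^H$. By Corollary~\ref{cor:no}, no reformulation of fixed size consists of admissible terms alone.
\end{remark}

\section{Conclusion}

The gap between (KYP) and (Pa) found in \cite{CGH} cannot be closed by any fixed KYP-type condition. For degree one and $r\geq b\geq41$, the best such condition is exact up to index $r\,2^{\Theta(b)}$. The gap can be closed by a fixed LMI with commutator equations.

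The base of the exponential in Corollary~\ref{cor:sharp} remains undetermined. The lower bound does not cover inequalities for the dual system, whose terms have the form $F_1XF_2^H$. Finally, the LMIs constructed here are non-strict, and we have not studied their numerical conditioning.

\appendix
\section{A bound on the order of vanishing}\label{app}

Lemma~\ref{lem:order} is an effective inequality of \L ojasiewicz type. We include a proof because we need the linear dependence on the degree in $z$. Adding a dominant term and reading off critical values as eigenvalues is a standard technique, see e.g.\ \cite{HJ}.

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Put $F(z,\tau,w)=\tau f(z,w)+\sum_{i=1}^\ell w_i^6$ and $\omega=3\kappa\,5^\ell$.

\step{1} We find a polynomial equation for the critical values of $F(z,\tau,\cdot)$. At a critical point,
\begin{equation}\label{crit}
w_i^5=-\tfrac{\tau}{6}\,\partial_{w_i}f(z,w),\qquad i=1,\dots,\ell .
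\end{equation}
The right-hand side has degree at most three in $w$, so repeated substitution of \eqref{crit} into a polynomial terminates. For each multi-index $\alpha\in\{0,\dots,4\}^\ell$ we obtain polynomials $g_{\alpha\beta}(z,\tau)$ such that
\begin{equation}\label{mult}
F(z,\tau,w)\,w^\alpha=\sum_{\beta\in\{0,\dots,4\}^\ell}g_{\alpha\beta}(z,\tau)\,w^\beta
\end{equation}
at all critical points.

Give $z$ the weight $2$, each $w_i$ the weight $\kappa$, and $\tau$ the weight $0$. The monomials of $F$ have weight at most $6\kappa$, and those of $\partial_{w_i}f$ have weight at most $5\kappa$. The substitutions therefore do not increase the weight, and every nonzero $g_{\alpha\beta}$ satisfies
\[
\deg_zg_{\alpha\beta}\leq3\kappa+\tfrac\kappa2\big(|\alpha|-|\beta|\big).
\]
Let $\chi(z,\tau,\lambda)=\det\big(\lambda I-(g_{\alpha\beta}(z,\tau))_{\alpha,\beta}\big)$. In each product of the Leibniz expansion, the numbers $|\alpha|-|\beta|$ add up to zero. Hence $\deg_z\chi\leq\omega$. The vector $(w^\alpha)_\alpha$ has an entry equal to one, so by \eqref{mult} every critical value $\lambda$ satisfies $\chi(z,\tau,\lambda)=0$. Since $\chi$ is monic in $\lambda$, we can fix $\lambda_0>\gamma+\gamma^6$ with $\chi(0,0,\lambda_0)\neq0$.

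\step{2} Fix a small $z>0$, and let $h(\tau)=\min_wF(z,\tau,w)$ for $\tau\geq0$. By (i) the minimum exists, and every minimizer satisfies $\sum_iw_i^6\leq h(\tau)\leq\tau f(z,0)$. Thus the minimizers are bounded for bounded $\tau$, and $h$ is continuous. It is also nondecreasing.

The function $h$ is unbounded. Otherwise all minimizers would lie in one compact set, on which $f(z,\cdot)$ has a positive minimum, and this would force $h(\tau)\to\infty$. By (ii), $h(z^{-\mu})\leq\gamma+\gamma^6<\lambda_0$. Hence there is $\tau(z)>z^{-\mu}$ with $h(\tau(z))=\lambda_0$. Step~1 gives $\chi(z,\tau(z),\lambda_0)=0$.

\step{3} Write $\chi(z,\tau,\lambda_0)=\sum_{j=0}^t\chi_j(z)\tau^j$, where $\chi_t$ is not the zero polynomial. As $\deg\chi_t\leq\omega$, there is $c>0$ with $|\chi_t(z)|\geq cz^\omega$ for small $z>0$. In particular $t\geq1$, because $\tau(z)$ is a root. Cauchy's bound for the roots of a polynomial gives
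\[
z^{-\mu}<\tau(z)\leq1+\max_{j<t}\frac{|\chi_j(z)|}{|\chi_t(z)|}=O(z^{-\omega})\qquad\text{as }z\to0 .
\]
Therefore $\mu\leq\omega$.
\end{proof}

\end{document}
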